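\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\ddim}{\operatorname{ddim}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\rho}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Elementary hardness of sample compression\\ for nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Gottlieb, Kontorovich and
Nisnevitch that sample compression for nearest neighbors is hard to
approximate. The original proof depends on probabilistically checkable
proofs. Ours starts from Subset Sum and creates the gap directly, using
remainders modulo small primes. It also yields a stronger hardness factor,
which is optimal up to a constant in the exponent.
\end{abstract}

\section{Introduction}

A nearest neighbor classifier stores a labeled sample $S$ from a metric
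space, and answers a query with the label of the closest stored point. Its
memory use, query time and generalization bounds all benefit from storing
fewer points. Hart \cite{Hart} therefore asked for a smallest subset of $S$
that still classifies all of $S$ correctly. This is the Nearest Neighbor
Condensing (NNC) problem.

Gottlieb, Kontorovich and Nisnevitch \cite{GKN} described the
approximability of NNC in terms of the doubling dimension $\ddim(S)$ and the
scaled margin $\gamma$. They observed that a $\gamma$-net is a feasible
solution, and for $\gamma\le 1/2$ its size is $2^{O(\ddim(S)\log(1/\gamma))}$.
Their main theorem \cite[Theorem 2]{GKN} is that this is nearly the best
possible: approximation within $2^{(\ddim(S)\log(1/\gamma))^{1-o(1)}}$ is
NP-hard. The proof begins with the inapproximability of Label Cover
\cite{DS}, which requires a strong, low-error form of the PCP theorem. It
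passes to a weighted version of NNC, adjusts the weights, and then simulates
them by attaching a gadget to each heavy point.

\paragraph{Main results.}
We prove the hardness theorem with no PCP, no Label Cover and no weights. The
only outside facts we use are the NP-hardness of exact Subset Sum and
Chebyshev's bound on the size of primes. The gap comes from one induction
(Lemma~\ref{lem:gap}), and the metric from one table of distances
(Lemma~\ref{lem:metric}). The resulting factor is
$2^{c\,\ddim(S)\log(1/\gamma)}$ for an absolute constant $c>0$
(Theorem~\ref{thm:hard}), so the $o(1)$ in the original statement can be
removed. The result holds when the dimension is constant, when the margin is
constant, and in the range between.

\paragraph{Related work.}
Exact NNC was shown to be NP-hard in \cite{Wilfong,Zukhba}; see
\cite{Chitnis,GVW} for finer lower bounds on exact algorithms. Flores-Velazco
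and Mount \cite{FM} extended the hardness theorem of \cite{GKN} to approximate
nearest neighbors by adapting the same Label Cover reduction. We know of no
earlier proof of that theorem which avoids PCPs.

Two geometric ideas below are taken from \cite{GKN}. Slightly unequal
distances between clusters can express implications, and a grid of closely
spaced, oppositely labeled points must be kept entirely or not at all. Here a
single grid both carries the implications and supplies the penalty.

The fact that most small primes separate a small set of integers is the basis
of classical hashing and fingerprinting \cite{FKS,KR}. Marx \cite{Marx} used
perfect hashing to create gaps for parameterized monotone circuit
satisfiability; see also \cite{GLRZ}. Barto and Kozik \cite{BK} obtained
PCP-free hardness results by decoding a solution from short, locally
consistent lists, and our first reduction is of this kind. Polynomial gaps
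have recently been established for lattice and coding problems, using tables
of polynomial evaluations tied together by linear equations (see \cite{HS}
and its references). We do not use any result of these papers.

\paragraph{Paper outline.}
After the definitions, Section~\ref{sec:opt} recalls the upper bound of
\cite{GKN}. Section~\ref{sec:hard} contains the whole hardness proof.

\subsection{Preliminaries}

\paragraph{Doubling dimension.}
Let $(S,\dist)$ be a metric space on $n$ points. Balls are closed, and
logarithms are to base 2. We write $\ddim(S)=\log\lambda$, where $\lambda$ is
the least number such that any ball is covered by $\lambda$ balls of half its
radius. If $X\subseteq S$ lies in a ball of radius $\beta$ and has interpoint
distances at least $\alpha$, where $0<\alpha\le\beta$, then
\begin{equation}\label{eq:packing}
|X|\le(4\beta/\alpha)^{\ddim(S)}.
\end{equation}
Indeed, after $\lfloor\log(4\beta/\alpha)\rfloor$ halvings the radius is less
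than $\alpha/2$, and each ball holds at most one point of $X$.

\paragraph{Nearest Neighbor Condensing.}
Each point of $S$ is labeled $+$ or $-$, and both labels occur. A nonempty
$C\subseteq S$ \emph{classifies $x$ correctly} if all points of $C$ nearest
to $x$ have the label of $x$. (This is the convention of \cite{GKN} for
ties.) The set $C$ is \emph{consistent} if it classifies every point of $S$
correctly, and NNC asks for a smallest consistent set. The \emph{scaled
margin} $\gamma$ is the least distance between oppositely labeled points,
divided by $\diam(S)$.

\paragraph{Subset Sum.}
Given positive integers $a_1,\dots,a_m$ and $t$ in binary, it is NP-hard to
decide whether $t$ is the sum of some of the $a_i$ \cite{Karp}.

\paragraph{Primes.}
By Chebyshev's bound the $K$th prime is $O(K\log K)$. A nonzero integer of
absolute value less than $2^\ell$ has fewer than $\ell$ prime divisors. A
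prime $s$ \emph{separates} a set of integers if its members are distinct
modulo $s$.

\section{Near-optimality of nets}\label{sec:opt}

For comparison with the lower bound, we first recall the algorithm of
\cite{GKN}. Nothing in it is new.

\begin{theorem}[\cite{GKN}]\label{thm:alg}
Given $S$ and its scaled margin $\gamma<1$, a consistent set of size at most
$(4/\gamma)^{\ddim(S)}$ can be found in time
$\min\{O(n^2),\,2^{O(\ddim(S))}n\log\lceil1/\gamma\rceil\}$.
\end{theorem}

Scale so that $\diam(S)=1$. Scan the points, keeping each one that is at
distance at least $\gamma$ from all those kept before it. The result is a
\emph{$\gamma$-net}: its interpoint distances are at least $\gamma$, and each
point of $S$ is at distance less than $\gamma$ from it. The second property
gives consistency, and the first gives the size bound by
(\ref{eq:packing}).\footnote{In \cite{GKN} the size of this net is quoted as
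$\lceil1/\gamma\rceil^{\ddim(S)+1}$. Slightly more room is needed. The
Petersen graph, labeled by the bipartition of a spanning tree, has
$\ddim(S)=2$ and $\gamma=1/2$, and its only consistent set has all $10>2^3$
points.} The scan takes time $O(n^2)$, and the faster implementation is in
the Appendix.

\subsection{Hardness of approximation from Subset Sum}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that it is NP-hard to approximate
NNC within a factor
\[
2^{c\,\ddim(S)\log(1/\gamma)}.
\]
This holds on instances with $\ddim(S)\log(1/\gamma)=\Theta(\log n)$, and one
may further require either $\ddim(S)\le4$ or $\gamma=1/3$.
\end{theorem}

Since $cx=x^{1-o(1)}$ as $x\to\infty$, this contains \cite[Theorem 2]{GKN}.
For $\gamma\le1/2$, Theorem~\ref{thm:alg} achieves the same factor with $3$
in place of $c$.

The proof goes through the following notion. A \emph{rule system} consists of
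a finite set $V$, partitioned into nonempty sides $V_+$ and $V_-$, and a list
of \emph{rules} $v\to A$. In each rule, $v\in V$ and $A$ is a possibly empty
subset of the side opposite to $v$. We require every $v\in V$ to have at least
one rule. A set $C\subseteq V$ is \emph{closed} if it is nonempty and, for
every rule $v\to A$,
\[
v\in C\quad\Longrightarrow\quad C\cap A\ne\emptyset .
\]
We reduce Subset Sum to finding a small closed set, and that problem to NNC.

\paragraph{First reduction.}
Given a Subset Sum instance with $m\ge1$, let $\ell$ be the least integer
with $\ell>m$ and $2^\ell>t+\sum_i a_i$. Let $P$ be the set of the first
$K=64\ell^5$ primes. We build a layered graph whose vertices are guesses for
the running sum of a solution, modulo three primes at a time.

\begin{enumerate}
\item
There are \emph{layers} $i=0,\dots,m$. Each has $K^3$ \emph{cells}, one for
every triple $T=(p_1,p_2,p_3)\in P^3$, with repetitions allowed. The cell
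contains a vertex $(i,T,z)$ for each residue $z$ modulo $p_1p_2p_3$, except
that layer $0$ has only $z\equiv0$ and layer $m$ has only $z\equiv t$.

\item
Vertices $(i-1,T',y)$ and $(i,T,z)$ are \emph{adjacent} if there is an
$x\in\{0,a_i\}$ such that $z\equiv y+x$ modulo every prime common to $T$ and
$T'$.

\item
For each vertex $v$, and each cell in the layer just before or just after
that of $v$, there is a rule $v\to A$, where $A$ is the set of vertices of
that cell adjacent to $v$. The even layers form $V_+$ and the odd layers form
$V_-$.
\end{enumerate}

This takes time $\ell^{O(1)}$. A closed set that meets one layer meets every
cell of the neighboring layers, and hence a closed set meets every cell.

\begin{lemma}\label{lem:gap}
If the Subset Sum instance has a solution, then some closed set has size at
most $\ell K^3$. Otherwise, every closed set has size greater than
$\ell^2K^3$.
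\end{lemma}

\begin{proof}
Suppose $t=x_1+\dots+x_m$ with $x_i\in\{0,a_i\}$. From each cell of layer $i$
take the vertex with residue $x_1+\dots+x_i$. Any two of these vertices in
consecutive layers are adjacent, so they form a closed set of size
$(m+1)K^3\le\ell K^3$.

Conversely, let $C$ be closed with $|C|\le\ell^2K^3$. For $i=0,\dots,m$ we
construct a set $W_i$ of at most $8\ell^2$ subset sums of $a_1,\dots,a_i$
with the following property.
\begin{itemize}
\item[$(*)$]
For every $(i,T,z)\in C$ and all primes $p,q$ in $T$ (possibly equal), some
$w\in W_i$ is congruent to $z$ modulo both $p$ and $q$.
\end{itemize}
This suffices. As $C$ meets every cell of layer $m$, each prime of $P$ then
divides $t-w$ for some $w\in W_m$. If none of these differences were zero,
they would have fewer than $8\ell^3<K$ prime divisors in all. So $t\in W_m$,
and $t$ is a subset sum.

Take $W_0=\{0\}$. Given $W_{i-1}$, we first prune it and then extend it.

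\emph{Pruning.}
At most $\binom{8\ell^2}{2}\ell<K/2$ primes fail to separate $W_{i-1}$. Thus
in at least $K^3/2$ cells of layer $i$, the first prime of the triple
separates $W_{i-1}$. One of these cells contains at most $2\ell^2$ vertices
of $C$; let $s$ be its first prime. Consider all vertices $(i-1,T',y)\in C$
with $s$ in $T'$. Each is adjacent to one of those at most $2\ell^2$
vertices, so $y\bmod s$ takes at most $4\ell^2$ values. Let $U$ consist of
the members of $W_{i-1}$ that take one of these values modulo $s$. Since $s$
separates $W_{i-1}$, we have $|U|\le4\ell^2$.

\emph{Extending.}
Put $W_i=U\cup(U+a_i)$, so that $|W_i|\le8\ell^2$. To check $(*)$, let
$(i,T,z)\in C$ and let $p,q$ be in $T$. Since $C$ is closed, it contains an
adjacent vertex $(i-1,(p,q,s),y)$. Applying $(*)$ twice to this vertex gives
$w,w'\in W_{i-1}$ with
\[
w\equiv y\ \text{ modulo $p$ and $s$},\qquad
w'\equiv y\ \text{ modulo $q$ and $s$}.
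\]
Since $s$ separates $W_{i-1}$, we have $w=w'$, and $w\in U$ by the definition
of $U$. By adjacency there is an $x\in\{0,a_i\}$ with
$z\equiv y+x\equiv w+x$ modulo both $p$ and $q$. As $w+x\in W_i$, this proves
$(*)$.
\end{proof}

\paragraph{Second reduction.}
Take a rule system with $N$ rules, and note that $|V|\le N$. Choose integers
$D\ge1$ and $k\ge2$ with $k^D\ge2N$. The sample $S$ consists of three
clusters. Each lies in its own copy of the grid $\{1,\dots,k\}^D$, and
distances within a cluster are $\ell_\infty$ distances.

\begin{enumerate}
\item
The first two clusters are $V_+$, labeled $+$, and $V_-$, labeled $-$. Their
points occupy arbitrary distinct grid positions. Every point of $V_+$ is at
distance $k+1$ from every point of $V_-$.

\item
The third cluster is the \emph{board} $B$. It is a full grid, labeled like a
checkerboard by the parity of the sum of coordinates. Assign to each $b\in B$
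a rule $v\to A$ in which $v$ has the label opposite to $b$, so that every
rule is used at least once. This is possible because $B$ has at least $N$
points of each label.

\item
If $b\in B$ is assigned the rule $v\to A$, its distance to $u\in V$ is
\[
\dist(b,u)=
\begin{cases}
k & \text{if } u\in A,\\
k+1/3 & \text{if } u=v,\\
k+2/3 & \text{if $u\notin A$ and $u$ has the label of $b$},\\
k+1 & \text{otherwise.}
\end{cases}
\]
\end{enumerate}

\begin{lemma}\label{lem:metric}
The sample $S$ has the following properties.
\begin{itemize}
\item[(i)] It is a metric space, with $\gamma=1/(k+1)$ and
$D/4\le\ddim(S)\le4D$.
\item[(ii)] A consistent set that meets $B$ contains $B$.
\item[(iii)] A subset of $V$ is consistent if and only if it is closed.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Nonzero distances lie in $[1,k-1]$ within a cluster, and in $[k,k+1]$
between clusters. If a triangle is not inside one cluster, then of any two of
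its sides at least one joins different clusters. These two sides sum to at
least $k+1$, which gives the triangle inequality. The diameter is $k+1$, and
the board has oppositely labeled points at distance $1$, so $\gamma=1/(k+1)$.

The part of a ball of radius $r$ in any one cluster lies in a cube of side
$2r$. Cut this cube into $4^D$ cubes of side $r/2$. The sample points in each
small cube are covered by a ball of radius $r/2$ about any one of them. Hence
$\ddim(S)\le\log(3\cdot4^D)\le4D$. In the other direction,
(\ref{eq:packing}) applied to $B$ gives
$k^D\le(4k)^{\ddim(S)}\le k^{4\ddim(S)}$.

(ii) Suppose a consistent set contains $b\in B$, and let $b'\in B$ be one step
from $b$ along an axis. The two have opposite labels and are at distance $1$,
the least distance in $S$. So $b'$ is classified correctly only if it is in
the set too. Such steps connect the whole board.

(iii) Consistent subsets of $V$ and closed sets both meet $V_+$ and $V_-$, so
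consider any $C\subseteq V$ that meets both. It classifies every point of $V$
correctly, since the nearest points of $C$ are in that point's own cluster.
Now let $b\in B$ have the rule $v\to A$. If $C$ meets $A$, the points of $C$
nearest to $b$ lie in $A$ and have the label of $b$. If $C$ misses $A$ and
contains $v$, the nearest point is $v$, which has the wrong label. If $C$
misses both $A$ and $v$, the nearest points are at distance $k+2/3$ and have
the label of $b$. Thus $b$ is classified correctly exactly when $C$ obeys its
rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply the second reduction to the rule system from the first. That system has
at least $K^3$ vertices, each with at least $K^3$ rules, so
$\ell^2K^3<N\le\ell^{O(1)}$. Take any integer $D$ with
$1\le D\le\lceil\log 2N\rceil$, and put $k=\lceil(2N)^{1/D}\rceil$. Then
$2N\le k^D\le2^D\cdot2N\le8N^2$. Hence $S$ is built in polynomial time, and
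$k^D\le\ell^{c_0}$ for an absolute constant $c_0$.

If the Subset Sum instance has a solution, then by Lemmas~\ref{lem:gap}
and~\ref{lem:metric} some consistent set has size at most $\ell K^3$. If it
has none, every consistent set either contains $B$ or is closed, and in both
cases it has more than $\ell^2K^3$ points. So an approximation within a
factor $\ell$ decides Subset Sum. With $c=1/(8c_0)$,
Lemma~\ref{lem:metric}(i) gives
\[
2^{c\,\ddim(S)\log(1/\gamma)}\le(k+1)^{4cD}\le k^{8cD}\le\ell ,
\]
which proves the hardness claim.

Finally, $k^D\le n\le2k^D$, so
$\ddim(S)\log(1/\gamma)=\Theta(D\log k)=\Theta(\log n)$. The choice $D=1$
gives $\ddim(S)\le4$. The choice $D=\lceil\log2N\rceil$ gives $k=2$ and
$\gamma=1/3$. The values in between give $\ddim(S)=\Theta(D)$ and
$\gamma=n^{-\Theta(1/D)}$.
\end{proof}

\appendix
\section{Computing the net quickly}

For completeness we prove the second time bound of Theorem~\ref{thm:alg}, by
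the coarse-to-fine method of \cite{KL,GKN}. It plays no part in the hardness
proof. Let $\diam(S)=1$ and $J=\lfloor\log(1/\gamma)\rfloor+1$. For
$r=2^J\gamma,\dots,2\gamma,\gamma$ we compute an $r$-net and, for each
$x\in S$, the list $L(x)$ of net points at distance less than $2r$ from $x$.
At the first scale $r>1$, so any single point is a net.

To pass from $r$ to $r/2$, run the greedy scan afresh with threshold $r/2$.
Whenever a point $y$ is kept, file it under a member of $L(y)$ at distance
less than $r$ from it. By the triangle inequality, every kept point at
distance less than $r$ from a point $x$ is filed under a member of $L(x)$. So
only the points filed under $L(x)$ need be examined to decide whether to keep
$x$ and, in a second pass, to form the new list of $x$. These points are
within $3r$ of $x$ and at least $r/2$ apart. By (\ref{eq:packing}), both their
number and $|L(x)|$ are $2^{O(\ddim(S))}$. The total time is therefore
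$2^{O(\ddim(S))}nJ$, and $J=O(\log\lceil1/\gamma\rceil)$. Interleaving this
procedure with the plain scan attains the smaller of the two bounds.

\end{document}
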